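\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\jb}[1]{\langle #1\rangle}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{How Far the Loop Vertex Representation Converges\\ at Positive Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the tree expansion in the loop vertex representation of the complex $N\times N$ matrix model with interaction $\lambda\Tr(MM^\dagger)^p$, for $\lambda>0$, with trees ordered by their number of vertices. For every $p\ge2$ the expansion of the free energy diverges if $\lambda$ is large and $N$ is large depending on $\lambda$. Up to constants depending on $p$, its worst exponential growth rate over all $N$ is $(\log\lambda)^2$ for $p=2$ and $\lambda^{(p-2)/(2p(p-1))}$ for $p\ge3$. For large $p$ and every $N$, convergence first fails at $\lambda=(\log p+O(\log\log p))^{-p}$. At $N=1$ each cumulant has this same threshold. Hence, for large $p$, the expansion diverges inside the cardioid of radius $1/(2(p-1))$ where its convergence has been asserted.
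\end{abstract}

\noindent\textbf{keywords} Random Matrix; Loop Vertex Representation; Zeros of Partition Functions

\section{Introduction}

The perturbative expansion of a matrix integral is a divergent sum over maps \cite{tH}. Constructive field theory looks for convergent substitutes which are uniform in the size $N$ of the matrix. For quartic interactions the loop vertex expansion (LVE) \cite{LVE} provides one, indexed by trees. The loop vertex representation (LVR) \cite{LVR} treats interactions of any order $2p$. It makes the action Gaussian by a change of variables, and expands the Jacobian with the BKAR forest formula \cite{BK,AR}.

\medskip
Krajewski, Rivasseau and Sazonov \cite{KRS,KRS1} proved that the LVR expansion of the free energy converges uniformly in $N$ in a sector of small, unspecified radius. Rivasseau \cite{R1,R2} added sources, following the quartic analysis of Gur\u{a}u and Krajewski \cite{GK}. Theorem 1 of \cite{R1} asserts convergence for the cumulants of bounded order, for all $N\ge1$, in a cardioid containing the interval $0<\lambda<\frac1{2(p-1)}$. In the quartic case, a variational modification of the LVE is designed to reach arbitrarily large couplings \cite{Saz,R3}.

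\medskip
These works bound tree amplitudes from above, and we know of no earlier lower bound. So it was not clear whether small coupling is required by the LVR or only by the estimates. The loop vertex action grows only logarithmically, and one could hope for convergence on the whole positive axis.

We show that this fails for every $p$ at large $N$, and we find the order of the worst growth rate of the tree sums at strong coupling. For large $p$ we also locate the end of the interval of convergence, which is far shorter than $\frac1{2(p-1)}$. Each obstruction comes with a matching convergence result.

\medskip
We give each vertex a weight $t$ and study the zeros in $t$ of the partition function, in the manner of Yang and Lee \cite{YL}. Both obstructions are transitions at small \emph{negative} $t$. At strong coupling the eigenvalues are pushed away from the hard edge, a phenomenon known for one-body potentials \cite{CK}. At large $p$ they jump together to large values.

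For convergence we use a complex version of Shcherbina's change of variables \cite{Sh}. The closest earlier result is that of Guionnet, Kozlowski and Little \cite{GKL}, who prove non-vanishing at large $N$ for a fixed complex one-cut potential by reduction to a quadratic form in the fluctuations. Real two-body interactions are treated in \cite{BGK}. Here we need a complex two-body interaction, all values of $N$, and bounds which stay sharp as the interaction becomes singular at the hard edge. Our fluctuation estimate adapts the moment method of Bourgade, Mody and Pain \cite{BMP}.

\section{The model}

Throughout, $p\ge2$ is an integer and $\lambda>0$. We write $\E$ for the expectation in the normalized Gaussian measure proportional to $e^{-N\Tr MM^\dagger}dM$ on complex $N\times N$ matrices. The eigenvalues $x_i>0$ of $X=MM^\dagger$ have density proportional to
\begin{equation}\label{LUE}
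\prod_{i<j}(x_i-x_j)^2\,e^{-N\sum_ix_i}.
\end{equation}
The variable $N\Tr X$ has the Gamma law of shape $N^2$.

\begin{definition}
Let $V(a)=a+\lambda a^p$, and let $A$ be its inverse on $[0,\infty)$. Put
\begin{gather*}
Q(a,b)=\frac{V(a)-V(b)}{a-b}=1+\lambda\sum_{k=0}^{p-1}a^kb^{p-1-k},\\
w(x,y)=-\log Q(A(x),A(y))=\log\frac{A(x)-A(y)}{x-y}.
\end{gather*}
With $\widetilde M=A(X)(M^\dagger)^{-1}$, the loop vertex action and the source vertex are
\[
\cS=\sum_{i,j=1}^Nw(x_i,x_j),\qquad \cS_J=N\Tr(JM^\dagger)+N\Tr(\widetilde MJ^\dagger).
\]
We set $Z_t(J)=\E\,e^{t(\cS+\cS_J)}$ and $Z_t=Z_t(0)$.
\end{definition}

At $t=1$ this is the representation of \cite[Section 2]{R1}. There $Z_1$ is the partition function of the interaction $\lambda\Tr X^p$, and $N^{-2}\log(Z_1(J)/Z_1)$ is the free energy with sources. The cumulants of order $2\cK$ are its derivatives at $J=0$ of order $\cK$ in $J$ and $\cK$ in $J^\dagger$. All its other derivatives vanish.

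We have $\|\widetilde M\|\le\|M\|$, and $1\le Q(a,b)\le V'(\max(a,b))$ gives
\begin{equation}\label{wcrude}
0\le-w(x,y)\le C_{p,\lambda}+\log(1+x)+\log(1+y).
\end{equation}
So $Z_t(J)$ is entire in $(t,J,J^\dagger)$, and
\begin{equation}\label{Zcrude}
|Z_t|\le e^{C'_{p,\lambda}N^2}\qquad(|t|\le2).
\end{equation}

\section{LVR Amplitudes and Their Radius of Convergence}

We use the amplitudes produced by the forest formula, as in \cite[Section III]{KRS} and \cite[Section 2]{R1}. For an oriented tree $T$ on $n$ labeled vertices,
\[
\mathcal A_T(J)=\frac1{N^2n!}\int_{[0,1]^{n-1}}\!ds\int d\mu_{T,s}
\prod_{(i,j)\in T}\frac1N\Tr\Big[\frac{\partial}{\partial M_i^\dagger}\frac{\partial}{\partial M_j}\Big]
\prod_{i=1}^n(\cS+\cS_J)(M_i).
\]
Under the Gaussian measure $d\mu_{T,s}$, the replicas $M_i$ and $M_j$ have covariance $N^{-1}$ times the smallest $s_e$ on the path from $i$ to $j$, and $N^{-1}$ if $i=j$. Let $a_n(J)$ be the sum of $\mathcal A_T(J)$ over the trees with $n$ vertices. The forest formula, applied to each moment of $\cS+\cS_J$, says that
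\begin{equation}\label{series}
N^{-2}\log Z_t(J)=\sum_{n\ge1}a_n(J)\,t^n\qquad\text{near }t=0.
\end{equation}

\begin{definition}
The \emph{tree expansions} of the free energy without sources, of the free energy with sources and of a cumulant are, respectively, $\sum_na_n(0)$, $\sum_n(a_n(J)-a_n(0))$ and the corresponding termwise derivative at $J=0$. The \emph{radius} of an expansion $\sum_nb_n$ is $1/\limsup_n|b_n|^{1/n}$. We write $R(\lambda,N)$ for the radius of the first one.
\end{definition}

An expansion of radius less than $1$ has unbounded terms. It diverges after all cancellations between trees of equal size, so the sum over individual trees cannot converge absolutely.

\begin{proposition}\label{zeros}
$R(\lambda,N)$ is the smallest modulus of a zero of $t\mapsto Z_t$. The expansion of every cumulant has radius at least $R(\lambda,N)$, with equality for at least one cumulant. For almost every $J$, the expansion of the free energy with sources has radius at most $R(\lambda,N)$.
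\end{proposition}

\begin{proof}
The first statement follows from \eqref{series}. As a function of $t$, a cumulant is an entire function divided by a power of $Z_t$, which gives the lower bound on its radius.

Let $t_*$ be a zero of smallest modulus, if there is one. Suppose $Z_{t_*}(J)$ vanishes identically. Then $\E[e^{t_*\cS}P]=0$ for every polynomial $P$ in the entries of $M^\dagger$ and $\widetilde M$. Since $X=V(\widetilde MM^\dagger)$, this includes all polynomials in the entries of $X$. But a nonzero complex measure with an exponential moment has a nonzero moment, a contradiction.

Hence $Z_t(J)/Z_t$ has a pole at $t_*$ for almost every $J$, and so has one of its derivatives at $J=0$. That derivative is a polynomial in the cumulants, so some cumulant has a pole at $t_*$.
\end{proof}

\section{Results}

Define
\[
\rho=\rho_p(\lambda)=\begin{cases}(\log\lambda)^{-2}&\text{if }p=2,\\[2pt]
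\lambda^{-\frac{p-2}{2p(p-1)}}&\text{if }p\ge3.\end{cases}
\]

\begin{theorem}[Strong coupling]\label{th1}
For every $p\ge2$ there are $c,C,\lambda_0>0$, depending only on $p$, such that for $\lambda\ge\lambda_0$
\[
c\,\rho_p(\lambda)\ \le\ \inf_{N\ge1}R(\lambda,N)\ \le\ \limsup_{N\to\infty}R(\lambda,N)\ \le\ C\rho_p(\lambda)\ <\ 1 .
\]
Thus for $N\ge N_0(p,\lambda)$ the tree expansion diverges for the free energy without sources, for the free energy with almost any source, and for at least one cumulant. In contrast, the planar series $\sum_n\lim_{N\to\infty}a_n(0)$ has radius at least $c$ for all $\lambda\ge\lambda_0$.
\end{theorem}

\begin{theorem}[High order]\label{th2}
There are absolute constants $C,p_0$ such that the following holds for all $p\ge p_0$ and $N\ge1$. Put $L=\lambda^{-1/p}$ and $\ell=\log p$.
\begin{itemize}
\item[(i)] If $1\le L\le\ell-C\log\ell$, then $R(\lambda,N)\le\big(L+C\log(1+L)\big)/\ell<1$.
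\item[(ii)] In the same range and for $N=1$, the expansion of every cumulant has radius $R(\lambda,1)$, and so diverges.
\item[(iii)] If $L\ge\ell+C\log\ell$, then $R(\lambda,N)\ge1+1/\ell$. The expansion of every cumulant converges, and that of the free energy without sources converges uniformly in $N$.
\end{itemize}
\end{theorem}

\begin{corollary}
Fix $\cK\ge1$. Let $\eta_p$ be the supremum of the $\eta$ such that the tree expansions of the cumulants of order $2\cK$ converge for all $0<\lambda<\eta$ and all $N\ge1$. Then
\[
\eta_p=\big(\log p+O(\log\log p)\big)^{-p}\qquad(p\to\infty).
\]
\end{corollary}

The corollary is immediate from (ii) and (iii). The remainder $\mathcal R^{\cK}_n$ in \cite[Theorem 1]{R1} is a tail of this tree expansion. So for large $p$ the convergence asserted there cannot hold with the radius $\frac1{2(p-1)}$, and no cardioid of radius larger than $\eta_p$ is possible. This concerns the expansion only: the cumulants themselves are real analytic at every $\lambda>0$.

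\section{Proof of Theorem \ref{th1}}

\subsection{Strategy}

We solve the planar saddle point equation for all small complex $t$, uniformly in $\lambda$. Its solution is a density $h$ relative to the Marchenko--Pastur law. The proof then has two parts.
\begin{itemize}
\item For real $t<-C\rho$ the function $h$ takes negative values. The limiting free energy must then differ from its analytic continuation, and this forces zeros of $Z_t$.
\item For complex $|t|\le c\rho$ the function $h$ is uniformly close to $1$. It then defines a contour on which the integrand of $Z_t$ hardly oscillates.
\end{itemize}

\subsection{The planar equation and a change of variables}\label{general}

This subsection is used again for Theorem \ref{th2}. The Marchenko--Pastur and arcsine laws on $[0,4]$ are
\[
d\nu=\frac1{2\pi}\sqrt{\frac{4-y}y}\,dy,\qquad d\omega=\frac{dy}{\pi\sqrt{y(4-y)}}.
\]
Let $\Omega$ be a convex domain containing $[0,5]$. Let $|\beta-1|\le\frac12$, and assume that $w(\beta y,\beta y')$ is holomorphic on $\Omega^2$. Put $D(x,y)=-x\,\partial_xw(x,y)$. For functions holomorphic in $\Omega$ define
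\[
Hu(y)=\int\frac{u(y)-u(y')}{y-y'}\,d\omega(y'),\qquad
D_\beta h(y)=\int D(\beta y,\beta y')h(y')\,d\nu(y').
\]
The \emph{planar equation} for the pair $(\beta,h)$ is
\begin{equation}\label{planar}
\beta=1-t\int D_\beta h\,d\omega,\qquad h=\beta+2t\,HD_\beta h .
\end{equation}

\begin{lemma}\label{cauchy}
A solution of \eqref{planar} satisfies $\int h\,d\nu=1$ and, for $y\in\Omega\setminus[0,4]$,
\begin{equation}\label{resolvent}
\beta y+2tD_\beta h(y)-2y\int\frac{h(y')\,d\nu(y')}{y-y'}=h(y)\sqrt{y(y-4)},
\end{equation}
where the square root is positive for $y>4$.
\end{lemma}

\begin{proof}
Let $u=\beta y+2tD_\beta h$. Then $h=Hu$, $u(0)=0$ and $\int u\,d\omega=2$. The Cauchy transform of $\omega$ is $1/\sqrt{y(y-4)}$, so
\[
\frac{u(y)-h(y)\sqrt{y(y-4)}}{2y}=\frac{\sqrt{y(y-4)}}{2y}\int\frac{u(y')\,d\omega(y')}{y-y'}.
\]
The right side is holomorphic off $[0,4]$ and behaves as $1/y$ at infinity. The left side is $O(|y|^{-1/2})$ at $0$, is bounded at $4$, and has the jump of the Cauchy transform of $h\,d\nu$. So both sides equal that transform.
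\end{proof}

Assume now that $|h-1|\le\epsilon\le10^{-3}$ in $\Omega$. We transport $\nu$ to $h\nu$ by Moser's flow \cite{Mo}. On $(0,4)$ define $q$ by $y\,q(y)\frac{d\nu}{dy}=\int_0^y(h-1)\,d\nu$. Since $\int(h-1)\,d\nu=0$, we may integrate from either endpoint. With $y_\theta=4+\theta(y-4)$ this gives
\begin{equation}\label{q}
\begin{split}
q(y)&=\int_0^1(h(\theta y)-1)\sqrt{\frac{4-\theta y}{\theta(4-y)}}\,d\theta\\
&=\frac{y-4}y\int_0^1(h(y_\theta)-1)\sqrt{\frac{\theta y}{y_\theta}}\,d\theta .
\end{split}
\end{equation}
Use the first formula for $\Re y<2$ and the second for $\Re y>1$. They show that $q$ is holomorphic in $\Omega$ with $|q|\le5\epsilon$. For $0\le s\le1$ put
\[
h_s=1+s(h-1),\qquad v_s=-\frac{yq}{h_s},\qquad\partial_s\zeta_s=v_s(\zeta_s),\quad\zeta_0(y)=y,\qquad\zeta=\zeta_1 .
\]
Let $\Omega'\supset[0,5]$ be a convex domain with $e^\tau\Omega'\subset\Omega$ for all complex $|\tau|\le11\epsilon$. As $|v_s|\le10\epsilon|y|$, the flow is holomorphic on $\Omega'$ and $|\log(\zeta_s(y)/y)|\le10\epsilon$. It fixes $0$ and $4$. We assume $|\zeta_s'-1|\le\frac12$ on $\Omega'$, which in both applications follows from Cauchy's estimate. Then
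\begin{equation}\label{g}
g(y,y')=\log\frac{\zeta(y)-\zeta(y')}{y-y'}+t\,w(\beta\zeta(y),\beta\zeta(y'))
\end{equation}
is holomorphic on $\Omega'\times\Omega'$.

Whenever the half-line in \eqref{LUE} can be deformed into a contour $x=\Gamma(y)$, $y\ge0$, we have $Z_t=\E\,e^{\Psi_\Gamma(\mathbf y)}$. Here $\mathbf y=(y_1,\dots,y_N)$ has the law \eqref{LUE}, and
\[
\Psi_\Gamma(\mathbf y)=\sum_{i,j}\Big[\log\frac{\Gamma(y_i)-\Gamma(y_j)}{y_i-y_j}+t\,w(\Gamma(y_i),\Gamma(y_j))\Big]-N\sum_i(\Gamma(y_i)-y_i).
\]

\begin{lemma}\label{quadratic}
Let $\xi=\sum_i\delta_{y_i}-N\nu$ and $G(\mathbf y)=\iint g\,d\xi\,d\xi$. Then $\Psi_{\beta\zeta}-G$ is constant on $(\Omega')^N$.
\end{lemma}

\begin{proof}
Expanding $G$, we see that it suffices to prove
\begin{equation}\label{linear}
2\int\partial_yg(y,y')\,d\nu(y')=\beta\zeta'(y)-1 .
\end{equation}
Let $\sigma$ be any local branch of $\sqrt{(y-4)/y}$. By construction $\partial_s(h_s\sigma)+\partial_y(v_sh_s\sigma)=0$. Continuing the branch along the flow, we get
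\begin{equation}\label{push}
\zeta'(y)\,h(\zeta(y))\,\sigma(\zeta(y))=\sigma(y)\qquad(y\ne0,4).
\end{equation}
The curves $\zeta_s([0,4])$ join $0$ to $4$, avoid these points in between, and lie in $|z|\le4.1$. So for $y$ near $5$, \eqref{push} and Cauchy's theorem give
\[
\int\frac{d\nu(y')}{\zeta(y)-\zeta(y')}=\int\frac{h(y')\,d\nu(y')}{\zeta(y)-y'} .
\]
Now use \eqref{resolvent} at $\zeta=\zeta(y)$, together with $2\int(y-y')^{-1}d\nu(y')=1-\sigma(y)$. The left side of \eqref{linear} becomes
\[
\frac{\zeta'}\zeta\big[\beta\zeta+2tD_\beta h(\zeta)-\zeta h(\zeta)\sigma(\zeta)\big]-1+\sigma(y)-2t\frac{\zeta'}\zeta D_\beta h(\zeta).
\]
By \eqref{push} this is $\beta\zeta'-1$. The identity extends to $\Omega'$ by analyticity.
\end{proof}

\subsection{Solution at strong coupling}

In the rest of this section $\lambda$ is large and constants depend only on $p$. Put
\begin{gather*}
\delta=\lambda^{-\frac1{p-1}},\qquad\Lambda=\log\frac1\delta,\qquad\jb y=\delta+|y|,\qquad m=m(y)=\min(1,\jb y),\\
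\kappa_0=\frac12-\frac1p,\qquad\kappa_1=\frac12-\frac1{2p},\qquad\Omega_\alpha=\{y:|\arg(y+\alpha\delta)|<\alpha\}.
\end{gather*}
Thus $\rho=\delta^{\kappa_0}$ for $p\ge3$ and $\rho=\Lambda^{-2}$ for $p=2$. For fixed small angles $\alpha'<\alpha$, the domain $\Omega_\alpha$ contains a disc of radius $c\jb y$ around each $y\in\Omega_{\alpha'}$. Cauchy estimates on these discs cost a decrease of the angle, which we shall make a bounded number of times.

\begin{lemma}\label{kernel}
There is $\alpha=\alpha(p)>0$ such that $w$ is holomorphic and of logarithmic growth on $\Omega_\alpha^2$. There, with $B=\jb x^{1/p}+\jb y^{1/p}$,
\begin{equation}\label{Dupper}
|D(x,y)|\le C\frac{\jb x^{1/p}}B,\qquad|\partial_x\partial_yw|\le C\frac{(\jb x\jb y)^{1/p-1}}{B^2}.
\end{equation}
Moreover $D\ge0$ on $[0,\infty)^2$, and $D(x,y)\ge c(x/y)^{1/p}$ for $\delta/2\le x\le y$.
\end{lemma}

\begin{proof}
The kernel $w$ depends only on $x/\delta$ and $y/\delta$, so we may take $\lambda=\delta=1$. The algebraic function $A$ is holomorphic near $[0,\infty)$, and its Puiseux series at infinity starts with $x^{1/p}$. Hence $|A'(x)|\le C\jb x^{1/p-1}$ in some $\Omega_{\alpha_0}$, and $|A(x)-A(|x|)|\le C\alpha\jb x^{1/p}$ in $\Omega_\alpha$ for small $\alpha$.

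We have $Q(A(|x|),A(|y|))\ge cB^{p-1}$, and the derivatives of $Q$ of order $k$ are $O(B^{p-1-k})$. So $\Re Q(A(x),A(y))\ge cB^{p-1}$ if $\alpha$ is small. This gives holomorphy and \eqref{Dupper}.

For real arguments, $D=xA'(x)\,\partial_aQ/Q\ge0$ with $a=A(x)$, $b=A(y)$. The last bound follows from $xA'(x)\ge a/p$, $\partial_aQ\ge b^{p-2}$ and $Q\le Cb^{p-1}$.
\end{proof}

Take $\Omega=\Omega_{\alpha/2}$, and fix a small $c_0$ such that $\beta\Omega\subset\Omega_\alpha$ for $|\beta-1|\le2c_0$. Define
\[
\|h\|_\kappa=\sup_\Omega m^\kappa|h|,\qquad B_0=\frac1\rho,\qquad B_\kappa=\frac1{\kappa(\kappa-\kappa_0)}\quad(\kappa_0<\kappa\le\kappa_1).
\]

\begin{lemma}\label{solution}
There is $t_0=t_0(p)>0$ such that \eqref{planar} has a solution for $|t|\le t_0$, holomorphic in $t$ and real on the real axis for real $t$. For $\kappa\in\{0\}\cup(\kappa_0,\kappa_1]$ it obeys
\begin{equation}\label{hbound}
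|\beta-1|+\|h-1\|_\kappa\le C|t|B_\kappa\qquad\text{whenever }|t|B_\kappa\le c .
\end{equation}
\end{lemma}

\begin{proof}
Write $\Phi_\gamma(y)=\int_{m(y)}^4s^{-1-\gamma}ds$. Splitting the integral at $y'=m(y)$, we get from \eqref{Dupper} that $|D_\beta h|\le C\|h\|_\kappa m^{1/p}\Phi_{\kappa-\kappa_0}$. Hence
\begin{equation}\label{Dh}
|D_\beta h|\le C\|h\|_\kappa\times\begin{cases}
m^{1/2-\kappa}/(\kappa-\kappa_0)&\text{if }\kappa_0<\kappa\le\kappa_1,\\
m^{1/2-\kappa_0}&\text{if }\kappa=0,\ p\ge3,\\
\Lambda\,m^{1/2}&\text{if }\kappa=0,\ p=2.\end{cases}
\end{equation}
Next let $|u|\le m^{1/2-\gamma}$ in $\Omega$, with $0\le\gamma\le\kappa_1$. For $y'\in[0,4]$,
\begin{align*}
\Big|\frac{u(y)-u(y')}{y-y'}\Big|&\le C(m+y')^{-1/2-\gamma},\\
\Big|\partial_y\frac{u(y)-u(y')}{y-y'}\Big|&\le\frac{Cm^{1/2-\gamma}}{\jb y(\jb y+y')}+\frac C{(\jb y+y')^{3/2+\gamma}} .
\end{align*}
The first bound holds for all $y\in\Omega$, and the second for a smaller angle. Indeed, if $|y-y'|\le c\jb{y'}$ we use Cauchy's estimate around $y'$, and otherwise $|y-y'|\ge c'(\jb y+y')$. Integration against $\omega$ gives
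\begin{equation}\label{Hu}
|Hu|\le C\Phi_\gamma,\qquad|(Hu)'|\le Cm^{-\gamma}/\jb y .
\end{equation}
By \eqref{Dh} and \eqref{Hu},
\[
\|HD_\beta h\|_\kappa+\Big|\int D_\beta h\,d\omega\Big|\le CB_\kappa\|h\|_\kappa .
\]
By Cauchy's estimate the same holds for the $\beta$-derivatives when $|\beta-1|\le c_0$.

Substitute the first equation of \eqref{planar} for the additive term $\beta$ in the second. If $|t|B_\kappa\le c$, the resulting map is a contraction of the ball $\{|\beta-1|\le c_0,\ \|h-1\|_\kappa\le1\}$, and its fixed point obeys \eqref{hbound}. The choice $\kappa=\kappa_1$ defines $t_0$. All the other balls lie in this one, so the fixed points agree. Iteration from $(1,1)$ gives holomorphy and reality.
\end{proof}

We decrease $t_0$ so that $t_0<1/p$ and $|h-1|\le\frac12$ on $[1,\infty)$.

\subsection{Proof of the part concerning divergence}

\begin{lemma}\label{negative}
If $t_0(p)$ is small enough, $t=-s\in[-t_0,0)$ and $h\ge0$ on $[0,4]$, then $s\le C\rho$.
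\end{lemma}

\begin{proof}
We have $D_\beta h\ge0$ on $[0,4]$ and $D_\beta h(0)=0$. By \eqref{planar}, the inequality $h(0)\ge0$ gives
\begin{equation}\label{hzero}
s\int\frac{D_\beta h(y)}y\,d\omega(y)\le\frac\beta2\le1 .
\end{equation}
Let $p\ge3$. Since $h\ge\frac12$ on $[1,4]$, Lemma \ref{kernel} gives $D_\beta h(y)\ge cy^{1/p}$ for $\delta\le y\le1$. The integral in \eqref{hzero} is then at least $c\delta^{-\kappa_0}$, as required.

Let $p=2$. Take $\kappa=C_0\sqrt s$, with $C_0$ so large that \eqref{hbound} gives $\|h-1\|_\kappa\le\frac16$. This $\kappa$ is at most $\kappa_1$ if $t_0$ is small. Then $h\ge\frac12$ on $[\eta,4]$, where $\eta=e^{-1/\kappa}$. If $\eta\le\sqrt\delta$, then $\kappa\le2/\Lambda$ and we are done. Otherwise, for $\delta\le y\le\sqrt\delta$,
\[
D_\beta h(y)\ge c\sqrt y\int_\eta^1\frac{dy'}{y'}=\frac{c\sqrt y}\kappa .
\]
Now \eqref{hzero} gives $s\Lambda/\kappa\le C$, that is, $\sqrt s\le C/\Lambda$.
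\end{proof}

For real $t$ and a measure $\mu$ of mass $1$ on $[0,\infty)$, put
\[
I_t(\mu)=\int x\,d\mu-\iint\big(\log|x-y|+t\,w(x,y)\big)\,d\mu\,d\mu .
\]
The empirical measure of \eqref{LUE} obeys a large deviation principle at speed $N^2$ with good rate function $I_0-I_0(\nu)$ \cite[Section 5.5]{HP}. By \eqref{wcrude}, for any $\epsilon>0$ the kernel $w$ is within $\epsilon(x+y)$ of a bounded continuous kernel. The Gamma law of $N\Tr X$ controls this error. Varadhan's lemma therefore gives
\[
f(t):=\lim_{N\to\infty}N^{-2}\log Z_t=I_0(\nu)-\min I_t ,
\]
where the minimum is over probability measures and is attained.

Let $\nu_t$ be the image of the signed measure $h\nu$ under $y\mapsto\beta y$, and put $\tilde f(t)=I_0(\nu)-I_t(\nu_t)$. Written in terms of $\beta$ and $h$, this function extends holomorphically to $|t|<t_0$.

\begin{lemma}\label{equal}
For $-t_0\le t\le0$, we have $f(t)=\tilde f(t)$ if and only if $h\ge0$ on $[0,4]$.
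\end{lemma}

\begin{proof}
Let $W(x)=x-2\int(\log|x-y|+t\,w(x,y))\,d\nu_t(y)$. At $x=\beta y$, the quantity $xW'(x)$ is the real part of \eqref{resolvent}. So $W$ equals a constant $W_0$ on $[0,4\beta]$ and increases beyond.

Let $\mu$ be a probability measure with $I_t(\mu)<\infty$. Put $\sigma=\mu-\nu_t$ and $\mathcal E(\sigma)=-\iint\log|x-y|\,d\sigma\,d\sigma$. Then
\begin{equation}\label{expand}
I_t(\mu)-I_t(\nu_t)=\int(W-W_0)\,d\mu+(1-t)\,\mathcal E(\sigma)+t\,\mathcal E(A_*\sigma).
\end{equation}
As $\sigma$ has mass zero, Dirichlet's principle gives
\[
\mathcal E(\sigma)=\sup_\phi\Big\{2\int\phi\,d\sigma-\frac1{2\pi}\int_{\mathbb C}|\nabla\phi|^2\Big\},
\]
with $\phi$ Lipschitz and compactly supported. In particular $\mathcal E(\sigma)>0$ unless $\sigma=0$.

The homeomorphism $z\mapsto A(|z|)z/|z|$ has dilatation $aV'(a)/V(a)\in[1,p]$, where $a=A(|z|)$. Composition with it multiplies Dirichlet integrals by at most $p$. Hence $\mathcal E(A_*\sigma)\le p\,\mathcal E(\sigma)$, and \eqref{expand} is at least $(1-(p-1)|t|)\,\mathcal E(\sigma)$. This is positive unless $\mu=\nu_t$. So $\min I_t=I_t(\nu_t)$ exactly when $\nu_t$ is a probability measure.
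\end{proof}

Suppose that $R(\lambda,N)\ge r_0$ for infinitely many $N$, where $0<r_0\le t_0$. By \eqref{Zcrude} and the Borel--Carath\'eodory inequality, the corresponding functions $N^{-2}\log Z_t$ form a normal family in $|t|<r_0$. So $f$ is real analytic on $(-r_0,r_0)$.

By \eqref{hbound} with $\kappa=0$, we have $h>0$ for $-c\rho\le t\le0$, so $f=\tilde f$ there. By analyticity $f=\tilde f$ on all of $(-r_0,0]$. Lemmas \ref{equal} and \ref{negative} now give $r_0\le C\rho$. Choosing $\lambda_0$ so that $C\rho<t_0$ for $\lambda\ge\lambda_0$, we obtain $\limsup_NR(\lambda,N)\le C\rho<1$.

\subsection{Proof of the part concerning convergence}

Let $t$ be complex, with $\epsilon=C|t|/\rho$ small. By \eqref{hbound}, $|\beta-1|+\|h-1\|_0\le\epsilon$. Subsection \ref{general} applies, with $\Omega'$ a sector of smaller angle in which $|\zeta_s'-1|\le C\epsilon$. The integrand of $Z_t$ is holomorphic and decays exponentially in $\Omega_\alpha^N$, so we may deform each half-line into $\beta\zeta([0,\infty))$. By Lemma \ref{quadratic}, $Z_t$ is a nonzero multiple of $\E\,e^G$.

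Lemma \ref{form} of the Appendix shows that $\E\,e^G\ne0$ if the seminorm $[g]$ of \eqref{seminorm} is small. We claim that $[g]\le C\epsilon$, for a fixed small angle.

For the second term of \eqref{g}, the bound \eqref{Dupper} and an integration over $r'$ give at most
\[
C|t|\int_0^\infty\frac{dr}{\jb r\sqrt{1+r}}\le C|t|\Lambda\le C\epsilon .
\]
For the first term, put $\chi=m+(\delta/m)^{\kappa_0}$ if $p\ge3$, and $\chi=m+1/\Lambda$ if $p=2$. In both cases
\begin{equation}\label{chi}
\int_0^\infty\frac{\chi(r)\,dr}{\jb r\sqrt{1+r}}\le C .
\end{equation}
By \eqref{planar}, \eqref{Dh} and \eqref{Hu}, $|h'|\le C\epsilon\chi/\jb y$. The same bound holds for $q'$. For $|y|\ge1$ this is Cauchy's estimate. For $|y|\le1$ we differentiate the first formula in \eqref{q} and use
\[
|h'(\theta y)|\le C\epsilon\,\theta^{-1-\kappa_0}\chi(y)/\jb y ;
\]
the integral over $\theta$ converges because $\kappa_0<\frac12$. Hence $|(v_s/y)'|\le C\epsilon\chi/\jb y$, and Cauchy's estimate gives $|v_s'''|\le C\epsilon\chi/\jb y^2$.

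Let $k_s(y,y')=(v_s(y)-v_s(y'))/(y-y')$. Then
\begin{align*}
\log\frac{\zeta(y)-\zeta(y')}{y-y'}&=\int_0^1k_s(\zeta_s(y),\zeta_s(y'))\,ds,\\
\partial_y\partial_{y'}k_s&=\int_0^1\theta(1-\theta)\,v_s'''(\theta y+(1-\theta)y')\,d\theta .
\end{align*}
In a narrow sector, $\jb{\theta\zeta_s(y)+(1-\theta)\zeta_s(y')}$ is comparable to $\jb{r+r'}$, where $r=\theta|y|$ and $r'=(1-\theta)|y'|$. In these variables the contribution to $[g]$ is at most
\[
C\epsilon\iint\frac{\chi(r+r')\,dr\,dr'}{\jb{r+r'}^2\sqrt{1+r+r'}}\le C\epsilon,
\]
by \eqref{chi}. This proves the claim. So $Z_t\neq0$ for $|t|\le c\rho$ and every $N\ge1$.

\subsection{Conclusion}

Both bounds on $R$ are proved, and Proposition \ref{zeros} gives the statements on sources and cumulants. By Vitali's theorem, $N^{-2}\log Z_t\to\tilde f(t)$ in $|t|<c\rho$. So the limits of the $a_n(0)$ are the Taylor coefficients of $\tilde f$, which is holomorphic in $|t|<t_0$. This completes the proof of Theorem \ref{th1}. \qed

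\section{Proof of Theorem \ref{th2}}

\subsection{Strategy}

In this section constants are absolute, $p$ is large and $L\ge1$. A pair of eigenvalues beyond $L$ contributes about $-\ell$ to $\cS$, while moving all the eigenvalues there costs about $e^{-N^2L}$. The two effects balance at $t=-L/\ell$. The precise bounds are
\begin{align}
0\le-w(x,y)&\le\ell\,\mathbf 1_{\min(x,y)>L-1}+\log(2+\max(x,y)),\label{wup}\\
-w(x,y)&\ge\ell-\log L\qquad\text{if }x,y\ge L+1.\label{wlow}
\end{align}
To prove them, let $x\ge y$, $a=\max(A(x),L)$ and $b=A(y)$. Then $e^{-w}\le Q(a,b)$ and $\lambda a^p\le\max(1,x)$. We always have $Q(a,b)\le V'(a)\le p(2+x)$. If $y\le L-1$, then $a-b\ge1$ and $Q(a,b)\le1+\lambda a^p\le2+x$. This gives \eqref{wup}. For \eqref{wlow}, use $V(L)=L+1$ and $V'(L)\ge p/L$.

\subsection{Proof of the part concerning divergence}

Put $\varphi(s)=N^{-2}\log Z_{-s}$. We claim that
\begin{equation}\label{kink}
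|\varphi(s)-(s\ell-L)_+|\le b:=C\log(1+L)\qquad(-1\le s\le1).
\end{equation}
Let $s\le0$. Then $\varphi\le0$. The event $\|X\|\le\frac12$ has probability at least $e^{-CN^2}$, as one sees by rescaling an event $\|X\|\le C$ of probability at least $\frac12$. On this event $Q\le V'(\frac12)\le2$. Hence $\varphi\ge-C$.

Let $s\ge0$. Then $\varphi\ge0$. A translation in \eqref{LUE} shows that $\min_ix_i\ge L+1$ has probability $e^{-N^2(L+1)}$. With \eqref{wlow} this gives the lower bound in \eqref{kink}.

For the upper bound, let $\theta$ be the fraction of eigenvalues above $L-1$, and let $\bar x=N^{-1}\Tr X$. Then $L\theta\le\min(L,1+\bar x)$. By \eqref{wup} and concavity,
\begin{align*}
-s\cS/N^2&\le(s\ell-L)_++\min(L,1+\bar x)+2\log(2+\bar x)\\
&\le(s\ell-L)_++\Big(1-\frac1{2L}\Big)\bar x+C\log(1+L).
\end{align*}
For the last step, treat $\bar x\le4L$ and $\bar x>4L$ separately. Since $\E\,e^{(1-1/(2L))N^2\bar x}=(2L)^{N^2}$, the claim follows.

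Put $s_0=L/\ell$ and $d=1000\,b/\ell$. With a suitable constant in (i), we have $s_0+d<1$. Suppose $Z_{-s}\ne0$ in the disc $|s-s_0|<d$. Then $\varphi$ extends holomorphically to this disc. Since $|Z_{-s}|\le Z_{-\Re s}$, \eqref{kink} gives $\Re\varphi(s)-\varphi(s_0)\le1002\,b$. By the Borel--Carath\'eodory inequality, $|\varphi''|\le32\cdot1002\,b/d^2$ for $|s-s_0|\le d/2$. For $\tau=8b/\ell$ it follows that
\[
\varphi(s_0+\tau)+\varphi(s_0-\tau)-2\varphi(s_0)\le3b .
\]
But by \eqref{kink} the left side is at least $\ell\tau-4b=4b$. So the disc contains a zero, and $R(\lambda,N)\le s_0+d$. This proves (i).

\subsection{Proof of the part concerning cumulants}

For $N=1$ the variable $x$ has the exponential law, and
\[
Z_t(J)=\sum_{k\ge0}\frac{(t^2J\bar J)^k}{k!^2}Z_t^{(k)},\qquad Z_t^{(k)}=\E\big[A(x)^kA'(x)^t\big].
\]
Let $t_*$ be a zero of $Z_t$ of smallest modulus, so that $|t_*|<1$. It suffices to show that $Z^{(1)}_{t_*}\ne0$. Indeed, the cumulant of order $2\cK$ contains a nonzero multiple of $(t^2Z_t^{(1)}/Z_t)^{\cK}$, and its other terms have lower powers of $Z_t$ in the denominator.

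Write $a=A(x)$ and $u=(a/L)^p=x-a$. For $|t|\le1$,
\[
|A'(x)^t-1|\le V'(a)^{|t|}-1\le|t|\,pu/a .
\]
The quantity $|a-L|\,pu/a=pu|1-u^{-1/p}|$ is at most $\sqrt u\,|\log u|\le1$ if $u\le1$, and at most $u^2\le(x-L)_+^2$ if $u\ge1$. Its expectation is therefore at most $2$. Since $Z_{t_*}=0$,
\[
|Z_{t_*}^{(1)}|=\big|\E[(L-a)A'(x)^{t_*}]\big|\ge L-1+\E u-2|t_*| .
\]
This is positive if $L\ge3$. If $L\le3$, then $a\le Lx^{1/p}$ gives $\E u\ge\E(x-3\sqrt x)_+>0$, while $|t_*|\le C/\ell$ by (i). So it is again positive for large $p$. This proves (ii).

\subsection{Proof of the part concerning convergence}

Let $|t|\le1+1/\ell$. Let $K\ge10$ be an absolute constant, fixed below, and take $p$ so large that $L\ge20K$. We write $\epsilon$ for any bound of the form $C_Kp\,2^{-p}$.

\medskip\noindent\emph{The contour.}
For $|a|\le10K$ we have $|\lambda a^p|\le2^{-p}$. By Rouch\'e's theorem, $A$ is holomorphic in $|x|\le9K$ with $|A(x)-x|\le2^{-p}$. So $|w|,|D|\le\epsilon$ for $|x|,|y|\le8K$.

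Let $\Omega$ and $\Omega'$ be the discs of radii $4K$ and $3K$ about $0$. The operator $H$ is bounded for the supremum norm on $\Omega$. So \eqref{planar} is solved by contraction, with $|\beta-1|,|h-1|\le\epsilon$. Subsection \ref{general} then gives $|\zeta'-1|,|g|\le\epsilon$ on $\Omega'$.

Let $\Gamma$ equal $\beta\zeta$ on $[0,K]$, be affine on $[K,2K]$, and equal the identity on $[2K,\infty)$. Then $|\Gamma-y|,|\Gamma'-1|\le\epsilon$. For real $y\ge4K$, the function $w(x,y)=\log(A(y)-A(x))-\log(y-x)$ is holomorphic in $|x|<3K$, with $|\partial_xw|\le1$. Hence the deformation to $\Gamma$ is allowed.

Put $\hat y_i=\min(y_i,K)$, $\hat G=G(\hat{\mathbf y})$ and $\Theta=\Psi_\Gamma(\mathbf y)-\Psi_{\beta\zeta}(\hat{\mathbf y})$. By Lemma \ref{quadratic}, $Z_t$ is a nonzero multiple of $\E\,e^{\hat G+\Theta}$. By H\"older's inequality,
\begin{equation}\label{holder}
|\E\,e^{\hat G+\Theta}-1|\le\E\,e^{(\ell+1)|\hat G|}\cdot\E\,e^{(1+1/\ell)|\Theta|}-1 .
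\end{equation}
We show that each expectation on the right is at most $5/4$.

\medskip\noindent\emph{Large eigenvalues.}
Only terms containing some $y_i>K$ contribute to $\Theta$. By \eqref{wup},
\[
(1+1/\ell)|\Theta|\le N\sum_{y_i>K}\phi(y_i),\qquad\phi(y)=\ell\,\mathbf 1_{y>L-1}+C_1\log y,
\]
where $C_1$ does not depend on $K$ once $p$ is large. The process \eqref{LUE} is determinantal with a positive semidefinite kernel. Its density is $\varrho_N(y)=Ne^{-Ny}\sum_{k<N}\mathsf L_k(Ny)^2$, where the $\mathsf L_k$ are the Laguerre polynomials. For $y\ge1$ their explicit coefficients give $|\mathsf L_k(Ny)|\le(2ey)^N$. Therefore
\[
e^{N\phi(y)}\varrho_N(y)\le\exp\big(-N[y-C_2\log y-\ell\,\mathbf 1_{y>L-1}]\big)\qquad(y>K).
\]
Fix $K$ so that $y\ge2(C_2+2)\log y$ for $y\ge K$. If the constant in (iii) is large enough, the bracket is at least $2\log y$ for all $y>K$. Expanding in correlation functions and using Hadamard's inequality, we get
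\[
\E\,e^{(1+1/\ell)|\Theta|}\le\exp\int_K^\infty e^{N\phi}\varrho_N\,dy\le e^{1/K}\le\frac54 .
\]
The same bound shows that $\E\,\#\{i:y_i>K\}\le1$.

\medskip\noindent\emph{The quadratic form.}
Let $P_j=\sum_i\hat y_i^{\,j}$, let $c_j=\int y^jd\nu$ be the Catalan numbers, and put $\xi_j=K^{-j}(P_j-Nc_j)$. Taylor expansion of $g$ gives
\[
\hat G=\sum_{j,k\ge1}g_{jk}\,\xi_j\xi_k,\qquad|g_{jk}|\le\epsilon\,3^{-j-k}.
\]
As a function of the singular values of $M$, and hence of $M$, the variable $\xi_j$ is $2j\sqrt N$-Lipschitz for the Euclidean norm. Gaussian concentration gives $\|\xi_j-\E\xi_j\|_{L^{2n}}\le Cj\sqrt n$.

To bound $e_j=|\E\xi_j|$, apply the identity \eqref{loop} of the Appendix with $F=1$ and $v(y)=\min(y,K)^{k+1}$. The divided differences of $v$ are those of a monomial unless an eigenvalue exceeds $K$. Hence
\[
N\,\E P_{k+1}=\sum_{j=0}^k\E[P_jP_{k-j}]+O\big((k+1)K^kN\big).
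\]
Subtract the recursion $c_{k+1}=\sum_jc_jc_{k-j}$, and bound the covariances by concentration. Since $P_j,Nc_j\le NK^j$, we find
\[
Ke_{k+1}\le2\sum_{j\le k}e_j+C(k+1)^3 .
\]
As $e_0=0$ and $K\ge10$, induction gives $e_j\le C2^j$. So $\|\hat G\|_{L^n}\le\epsilon n$ for all $n\geq1$, and $\E\,e^{(\ell+1)|\hat G|}\le5/4$ for large $p$.

\subsection{Conclusion}

The right side of \eqref{holder} is at most $9/16$. So $Z_t\ne0$ for $|t|\le1+1/\ell$, and Proposition \ref{zeros} gives convergence for the cumulants. By \eqref{Zcrude} and the Borel--Carath\'eodory inequality, $|a_n(0)|\le2C'_{p,\lambda}(1+1/\ell)^{-n}$ for all $N$. This completes the proof of Theorem \ref{th2}. \qed

\medskip
Our divergence statements exclude absolute convergence, but our convergence statements group trees of equal size. The threshold for absolute convergence may thus be smaller than $\eta_p$. We have not computed $p_0$ or $\lambda_0$, and in Theorem \ref{th1} we do not control the order of the divergent cumulant.

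\section{Appendix: Fluctuations up to the hard edge}

Let $\mathbf y$ have the law \eqref{LUE}, and let $\xi=\sum_i\delta_{y_i}-N\nu$. Fix a small angle $\psi>0$. Constants in this appendix depend only on $\psi$. If $v$ is Lipschitz with $v(0)=0$, and $F$ is smooth and bounded with bounded derivatives, integration by parts gives
\begin{equation}\label{loop}
\E\Big[F\Big(N\sum_iv(y_i)-\sum_{i,j}\frac{v(y_i)-v(y_j)}{y_i-y_j}\Big)\Big]=\E\sum_iv(y_i)\,\partial_iF .
\end{equation}

\begin{lemma}\label{local}
Let $U(z)=\int\frac z{z-y}\,d\xi(y)$. For $\psi\le\arg z\le2\pi-\psi$ and all integers $n,N\ge1$,
\[
\|U(z)\|_{L^{2n}}\le C\sqrt{n/(1+|z|)} .
\]
\end{lemma}

\begin{proof}
Take $v(y)=y/(z-y)$, and let $P=\sum_iz/(z-y_i)$. The factor multiplying $F$ in \eqref{loop} is $NP-N^2-P^2/z$. This quadratic vanishes at $P=Nz\int(z-y)^{-1}d\nu$, so it factors as $U(z)Y(z)$, where
\[
Y(z)=N+\sum_i\frac1{y_i-z}+N\int\frac{d\nu(y)}{y-z}.
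\]
Let $r=|z|$ and $Y_*=Y(-r)$. All the terms of $Y(z)$ lie in one cone of opening $\pi-\psi$, and $|y-z|$ is comparable to $y+r$. So $\Re(e^{i\vartheta}Y(z))\ge cY_*$ for a deterministic $\vartheta$. Also $|v|\le C$, and
\[
\sum_i|\partial_iU|\le C\sum_i\frac1{y_i+r}\le C\min\Big(Y_*,\frac Nr\Big)\le\frac{CY_*}{1+r}.
\]
The choice $F=U^{n-1}\bar U^n$ now gives
\[
\E\big[|U|^{2n}Y_*\big]\le\frac{Cn}{1+r}\,\E\big[|U|^{2n-2}Y_*\big]\le\Big(\frac{Cn}{1+r}\Big)^n\E Y_* .
\]
Finally, $F=1$ and $z=-r$ give $\E P^2=Nr(N-\E P)\le N^2r$. Hence $\E Y_*\le CN(1+r^{-1/2})$. Since $Y_*\ge cN(1+r^{-1/2})$ for every configuration, the lemma follows.
\end{proof}

For a kernel $g$, let $g^*(r,r')$ be the maximum of $|\partial_z\partial_{z'}g|$ over $|z|=r$, $|z'|=r'$ and $|\arg z|,|\arg z'|\le\psi$. Define
\begin{equation}\label{seminorm}
[g]=\int_0^\infty\!\!\int_0^\infty\frac{g^*(r,r')\,dr\,dr'}{\sqrt{(1+r)(1+r')}} .
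\end{equation}

\begin{lemma}\label{form}
Let $g$ be holomorphic and of at most logarithmic growth in $\Omega_{2\psi}^2$, for some $\delta>0$, and let $G=\iint g\,d\xi\,d\xi$. There is $c>0$, independent of $\delta$ and $N$, such that $[g]\le c$ implies $\E|e^G-1|\le\frac12$.
\end{lemma}

\begin{proof}
Put $\Xi(r)=|U(-r)|+\int_\psi^{2\pi-\psi}|U(re^{i\vartheta})|\,d\vartheta$. Let $u$ be holomorphic and of logarithmic growth in $\Omega_{2\psi}$. Let $u^*(r)$ be the maximum of $|u'|$ on the arc $|z|=r$, $|\arg z|\le\psi$. We first show that
\begin{equation}\label{onevar}
\Big|\int u\,d\xi\Big|\le C\int_0^\infty u^*(r)\,\Xi(r)\,dr .
\end{equation}
Off the positive axis, let $\Pi(z)=\int\log(y-z)\,d\xi(y)$. It is bounded near $0$, is $O(1/z)$ at infinity, and satisfies $z\Pi'=U$. On the boundary of the sector $|\arg z|\le\psi$, Cauchy's formula and an integration by parts give
\[
\int u\,d\xi=-\frac1{2\pi i}\oint u'(z)\,\Pi(z)\,dz .
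\]
There $|\Pi(z)-\Pi(-|z|)|\le\Xi(|z|)$, so we may replace $\Pi(z)$ by $\Pi(-|z|)$ with an error bounded as in \eqref{onevar}. After a second integration by parts, the remaining term has modulus
\[
\frac1{2\pi}\Big|\int_0^\infty\big[u(re^{i\psi})-u(re^{-i\psi})\big]\,U(-r)\,\frac{dr}r\Big| .
\]
The bracket has modulus at most $2\psi r\,u^*(r)$. This proves \eqref{onevar}.

Applying \eqref{onevar} in each variable gives $|G|\le C\iint g^*(r,r')\,\Xi(r)\,\Xi(r')\,dr\,dr'$. By Lemma \ref{local} and the Minkowski and Cauchy--Schwarz inequalities, $\|G\|_{L^n}\le Cn[g]$. Hence $\E|e^G-1|\le\sum_{n\ge1}(Cn[g])^n/n!\le\frac12$ if $[g]$ is small.
\end{proof}

\end{document}
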